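# CONDITIONAL SPECIFICATION OF UNDIRECTED GRAPHICAL MODELS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

We study which lists of conditional distributions determine the members of an undirected graphical model for finite variables. Heckerman, Meek and Richardson [8] treat the list that conditions each variable on its neighbors, which determines every strictly positive Markov distribution. We prove that no algorithm decides whether a general list has this property. This holds even for decomposable graphs with cliques of at most eight vertices and conditionals involving at most ten variables. It follows that the implication problem for conditional independence is undecidable for strictly positive distributions. So are identifiability by composite likelihood and identifiability of causal effects from conditional distributions.

*Keywords:* graphical model, conditionally specified distributions, identifiability, composite likelihood, conditional independence, undecidability

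*Classification:* 60E05, 62H22, 03D35

## 1. INTRODUCTION

Heckerman, Meek and Richardson [8] compare several families of distributions associated with an undirected graph $\mathcal G$. Three of them are needed here:

- $\mathcal M_L(\mathcal G)$: the locally Markov distributions;
- $\mathcal M^+(\mathcal G)$: the strictly positive members of $\mathcal M_L(\mathcal G)$, or equivalently the strictly positive distributions that factor over the cliques [10, Ch. 3];
- $\mathcal M_C(\mathcal G)$: the members of $\mathcal M_L(\mathcal G)$ that are singled out by their conditionals $P(x_V\mid \mathbf x_{\mathrm{ne}(V)})$.

They relate the last family to the Gibbs sampler, and their Lemma 3.1 gives $\mathcal M^+(\mathcal G)\subseteq\mathcal M_C(\mathcal G)$. Thus one particular list of conditionals determines every strictly positive Markov distribution, a fact familiar from Besag [2]. The clique marginals form a second such list [3, 10]. Which other lists will do?

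This uniqueness question is central to conditional specification. Gelman and Speed [7] and Arnold et al. [1] study it without a graph, and Slavković and Sullivant [17] study the companion question of compatibility for full conditionals. With a graph, it asks which composite likelihoods, in the sense of Lindsay [12], identify the model. Dillon and Lebanon [6] and Mizrahi et al. [14] give sufficient conditions for consistency of estimators of this kind.

We show that the question has no effective answer. From any two-counter machine we construct a graph and a list of conditionals that determines every member of $\mathcal M^+(\mathcal G)$ if and only if the machine runs forever (Theorem 3.1).

The closest earlier results concern conditional independence. Studený [18] proves that it has no finite complete axiomatization. Li [11] and Kühne and Yashfe [9] prove that its implication problem is undecidable when zero probabilities are allowed. Their constructions use variables that are functions of other variables, and under strict positivity such variables are constant. To our knowledge, decidability in the strictly positive case has remained open. Corollary 3.8 settles it by a different mechanism, based on strict inequalities between oscillations of log-likelihood ratios.

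## 2. NOTATION AND DEFINITIONS

This section defines the problem and provides two ways of adjoining a variable to a distribution.

Let $\mathcal G=(\mathbf V,\mathbf E)$. We identify vertices with random variables, and all state spaces are finite and non-empty. A *scheme* $\mathcal S$ is a list of pairs $(\mathbf A\mid\mathbf B)$ of disjoint subsets of $\mathbf V$, where $\mathbf B$ may be empty. A distribution $Q$ *agrees on* $\mathcal S$ with a strictly positive distribution $P$ if

$$Q(\mathbf x_{\mathbf A},\mathbf x_{\mathbf B})=P(\mathbf x_{\mathbf A}\mid \mathbf x_{\mathbf B})\,Q(\mathbf x_{\mathbf B})$$

for every pair in $\mathcal S$ and all values of the variables. The scheme is *identifying for* $\mathcal G$ if, whatever the state spaces, two members of $\mathcal M^+(\mathcal G)$ that agree on $\mathcal S$ are equal. By the chain rule, every scheme is equivalent to one in which each $\mathbf A$ is a single vertex.

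We write $\operatorname{osc}g=\max g-\min g$, and $I(\cdot)$ for an indicator. We repeatedly use the following fact. The means of a non-constant function on a finite set, taken under strictly positive distributions, are exactly the numbers strictly between its minimum and its maximum.

**Lemma 2.1.** Let $P$ and $Q$ be strictly positive, and let $h=Q/P$. They agree on $(\mathbf A\mid\mathbf B)$ if and only if

$$\frac{Q(\mathbf x_{\mathbf A\cup\mathbf B})}{P(\mathbf x_{\mathbf A\cup\mathbf B})}=E_P[h\mid \mathbf x_{\mathbf A\cup\mathbf B}]$$

does not depend on $\mathbf x_{\mathbf A}$.

*Proof.* Under agreement the ratio equals $Q(\mathbf x_{\mathbf B})/P(\mathbf x_{\mathbf B})$. Conversely, if it equals $\rho(\mathbf x_{\mathbf B})$, summing over $\mathbf x_{\mathbf A}$ gives $Q(\mathbf x_{\mathbf B})=\rho(\mathbf x_{\mathbf B})P(\mathbf x_{\mathbf B})$, and agreement follows. □

Say that $\mathcal S$ *covers* $\mathcal G$ if every non-empty complete set $\mathbf M$ satisfies $\mathbf M\subseteq\mathbf A\cup\mathbf B$ and $\mathbf M\cap\mathbf A\neq\emptyset$ for some pair in $\mathcal S$.

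**Proposition 2.2.** An identifying scheme covers $\mathcal G$.

*Proof.* Suppose the condition fails for $\mathbf M$. Let $P$ be uniform on $\{-1,1\}^{\mathbf V}$, and let $h=1+\frac12\prod_{V\in\mathbf M}x_V$. Then $E_P[h\mid\mathbf x_{\mathbf A\cup\mathbf B}]$ equals $h$ if $\mathbf M\subseteq\mathbf A\cup\mathbf B$, and equals $1$ otherwise. In neither case does it depend on $\mathbf x_{\mathbf A}$. Hence $Ph\in\mathcal M^+(\mathcal G)$ agrees with $P$ on $\mathcal S$. □

The converse fails because of Simpson's paradox [16]: conditioning on a further variable can remove an association. We need an exact form of this phenomenon.

**Lemma 2.3.** Let $P$ be strictly positive on a finite set $\Omega$ that is partitioned into cells, and let $h:\Omega\to\mathbb R$. Suppose that on every cell $C$,

$$\min_C h\le \tfrac12,\qquad \max_C h\ge2,\qquad \tfrac34<E_P[h\mid C]<\tfrac32 .$$

Then we can adjoin a real variable $Z$ with finitely many values, keeping the joint distribution strictly positive, so that $E[h\mid C,Z=z]=z$ for all $C$ and $z$.

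*Proof.* Put $m_C=E_P[h\mid C]$. Let $\mathcal Z$ consist of $3/4$, $3/2$ and all the numbers $m_C$.

Fix $C$. For each $z\in\mathcal Z$ choose a strictly positive distribution $\nu_z$ on $C$ under which $h$ has mean $z$. Also choose a strictly positive distribution $\lambda$ on $\mathcal Z$ with mean $m_C$. For small $\delta>0$ the measure

$$\rho=P(\cdot\mid C)-\delta\sum_z\lambda(z)\nu_z$$

is strictly positive on $C$. It has mass $1-\delta$, and $\sum_\omega h(\omega)\rho(\omega)=(1-\delta)m_C$. Therefore

$$P(\omega,z\mid C)=\delta\lambda(z)\nu_z(\omega)+I(z=m_C)\rho(\omega)$$

has the required marginal and conditional means. □

The second construction makes any chosen variable a leaf of the graph.

**Lemma 2.4.** Every strictly positive distribution $P(s,\omega)$ is a marginal of a strictly positive distribution of the form $\kappa(s\mid w)P'(w,\omega)$.

*Proof.* Let $w$ range over the $n$ values of $s$. For small $\delta>0$ put

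$$\kappa(s\mid w)=(1-\delta)I(s=w)+\frac\delta n,\qquad P'(w,\omega)=\frac{P(w,\omega)-\delta P(\omega)/n}{1-\delta}.$$

Both are strictly positive, and $\sum_wP'(w,\omega)=P(\omega)$. Hence $\sum_w\kappa(s\mid w)P'(w,\omega)=P(s,\omega)$. □

The following example shows how inequalities enter the problem.

**(E1)** The graph has a clique $\mathbf H=\{Z_i,W_i:1\le i\le n\}$ and leaves $S_i - W_i$. The scheme consists of $(\mathbf H\mid S_1,\dots,S_n)$ and the pairs $(S_i\mid Z_i)$.

This scheme covers the graph. Agreement on the first pair, together with factorization, gives $\log(Q/P)=\sum_ia_i(s_i)$. When $n=2$, the pair $(S_1\mid Z_1)$ gives $\operatorname{osc}a_1\le\operatorname{osc}a_2$, strictly unless $a_2$ is constant. By symmetry both functions are constant, so the scheme is identifying.

When $n=3$, take $s_i\in\{-1,0,1\}$ and $h=2^{s_1+s_2+s_3}$. Choose a strictly positive $P(s_1,s_2,s_3)$ with $E_Ph=1$ that is close to the uniform distribution on $\{h=1\}$. Lemma 2.3 supplies each $Z_i$, and we take these independent given $(S_1,S_2,S_3)$. Three uses of Lemma 2.4 then supply the $W_i$. Now $P$ and $Ph$ agree on the scheme, so it is not identifying.

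## 3. RELATING SCHEMES TO MACHINES

A *two-counter machine* has finitely many states and two counters with values in $\{0,1,\dots\}$. It starts in state $q_0$ with both counters zero. Each state other than the halting state carries one of the following instructions, with $j\in\{1,2\}$:

- $\mathrm{inc}(j,q')$: add one to counter $j$ and move to $q'$;
- $\mathrm{dec}(j,q',q'')$: if counter $j$ is positive, subtract one and move to $q'$; otherwise move to $q''$.

The set of halting machines is complete among recursively enumerable sets, and in particular is undecidable [13, Ch. 14].

**Theorem 3.1.** From a two-counter machine $M$ one can compute a decomposable graph $\mathcal G$ with cliques of at most eight vertices, and a scheme $\mathcal S$ whose pairs involve at most ten vertices each, with the following properties.

(a) If $M$ halts, then for some finite state spaces two distinct members of $\mathcal M^+(\mathcal G)$ agree on $\mathcal S$.

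(b) If $M$ does not halt, then for all finite state spaces and every $P\in\mathcal M^+(\mathcal G)$, the only member of $\mathcal M_L(\mathcal G)$ that agrees with $P$ on $\mathcal S$ is $P$.

Sections 3.1–3.3 represent certain systems of inequalities by schemes. Sections 3.4–3.6 represent machines by such systems.

### 3.1. Overlap systems and their schemes

Fix four variables $\mathbf K=\{C_1,C_2,Y,U\}$, called the *core*, and write $\mathbf x=(c_1,c_2,y,u)$ for their joint value. For $\mathbf A\subseteq\mathbf K$, define the *overlap* of a function $g(\mathbf x)$ by

$$\operatorname{ov}_{\mathbf A}g=\min_{\mathbf x_{\mathbf A}}\max_{\mathbf x_{\mathbf K\setminus\mathbf A}}g\;-\;\max_{\mathbf x_{\mathbf A}}\min_{\mathbf x_{\mathbf K\setminus\mathbf A}}g. \tag{1}$$

The overlap is unchanged by adding a constant to $g$, and $\operatorname{ov}_\emptyset g=\operatorname{osc}g$.

An *overlap system* has symbols $k=1,\dots,m$, each with a *scope* $\mathbf D_k\subseteq\mathbf K$ and a *test set* $\mathbf A_k\subseteq\mathbf K$. It also has a list of *relations*, which are sets of two or three symbols. Every symbol belongs to some relation. A *solution* consists of finite state spaces for the core and real functions $g_k(\mathbf x)$ such that:

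- **(S1)** $g_k$ depends only on $\mathbf x_{\mathbf D_k}$;
- **(S2)** $\sum_{k\in R}g_k$ is constant for every relation $R$;
- **(S3)** for each $k$, either $g_k$ is constant or $\operatorname{ov}_{\mathbf A_k}g_k>0$.

A solution is *trivial* if every $g_k$ is constant.

The graph of the system consists of the core and, for each symbol, a *block* $\mathbf B_k=\{S_k,T_k,Z_k,Z_k',W_k\}$. Its cliques are

$$\mathbf K\cup\{T_k,Z_k,Z'_k,W_k\}\quad\text{and}\quad\{W_k,S_k\},\qquad k=1,\dots,m.$$

This graph is decomposable. The scheme of the system consists of:

- **(C0)** $(\mathbf K\mid\emptyset)$;
- **(C1)** $(Z_k,Z_k',W_k\mid\mathbf K,S_k,T_k)$ for each $k$;
- **(C2)** $(\mathbf K\mid\{S_k,T_k:k\in R\})$ for each relation $R$;
- **(C3)** $(\mathbf K\setminus\mathbf D_k\mid\mathbf D_k,S_k,T_k)$ for each $k$ with $\mathbf D_k\ne\mathbf K$;
- **(C4)** $(\mathbf A_k,S_k\mid Z_k)$ and $(\mathbf A_k,T_k\mid Z'_k)$ for each $k$.

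The size bounds of Theorem 3.1 hold. In the next two subsections, $\mathcal G$ and $\mathcal S$ denote this graph and scheme.

### 3.2. Only trivial solutions ⇒ uniqueness

We first rule out competitors with zero probabilities.

**Lemma 3.2.** If $Q\in\mathcal M_L(\mathcal G)$ agrees on $\mathcal S$ with $P\in\mathcal M^+(\mathcal G)$, then $Q\in\mathcal M^+(\mathcal G)$.

*Proof.* Fix $k$ and omit it from the notation for values. By (C4), every value $s$ and every value $t$ has positive $Q$-probability. By (C2) and (C1), if $Q(s,t)>0$ then $Q(\mathbf x,s,t,z,z',w)>0$ for all $\mathbf x,z,z',w$. In particular, $Q(s,w)$ and $Q(t,w)$ are always positive. The local Markov property at $S_k$ gives

$$Q(s,t,w)=Q(s\mid w)Q(t,w)>0.$$

Thus the marginal of $Q$ on $\mathbf K\cup\mathbf B_k$ is strictly positive.

Each vertex of $\mathbf B_k$ has all its neighbors in $\mathbf K\cup\mathbf B_k$, so its conditional distribution given its neighbors is strictly positive. By the local Markov property, the support of $Q$ is closed under changing any one block variable. By (C0), every value of the core occurs in the support. Hence $Q$ is strictly positive. □

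**Proposition 3.3.** Suppose the system has only trivial solutions. If $Q\in\mathcal M_L(\mathcal G)$ agrees on $\mathcal S$ with $P\in\mathcal M^+(\mathcal G)$, then $Q=P$.

*Proof.* By Lemma 3.2 both distributions are strictly positive and factor over the cliques. Under each of them the blocks are therefore mutually independent given the core. Put

$$f_k=\log\frac{Q(\mathbf x_{\mathbf B_k}\mid\mathbf x)}{P(\mathbf x_{\mathbf B_k}\mid\mathbf x)}.$$

By (C0), the log ratio of the marginals on the core and any collection of blocks is the sum of the corresponding $f_k$. We apply Lemma 2.1 to the remaining pairs in turn.

By (C1), $f_k$ depends only on $(\mathbf x,s_k,t_k)$. By factorization, it is the sum of a function of $(s_k,w_k)$ and a function not involving $s_k$. Fixing $z_k,z'_k,w_k$, we obtain

$$f_k=a_k(s_k)+f_k'(\mathbf x,t_k).$$

Let $R$ be a relation containing $k$. By (C2), $\sum_{l\in R}f'_l(\mathbf x,t_l)$ does not depend on $\mathbf x$. Varying $t_k$ alone shows that $f'_k(\mathbf x,t)-f'_k(\mathbf x,t^*)$ does not depend on $\mathbf x$. We may therefore write

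$$f_k=a_k(s_k)+a'_k(t_k)-g_k(\mathbf x). \tag{2}$$

Now (C2) gives (S2) for the functions $g_k$, and (C3) gives (S1).

For (S3), fix $k$ and omit it. Fix a value $z$. By (C4), the number

$$\mu=\log E_P[e^{f}\mid\mathbf x_{\mathbf A},s,z]$$

is the same for all $(\mathbf x_{\mathbf A},s)$. This expectation gives positive weight to every $(\mathbf x_{\mathbf K\setminus\mathbf A},t)$. Choosing $s$ to maximize $a$, and $\mathbf x_{\mathbf A}$ to attain the first term of (1), we get

$$\mu\ \ge\ \max a+\min a'-\min_{\mathbf x_{\mathbf A}}\max_{\mathbf x_{\mathbf K\setminus\mathbf A}}g,$$

with strict inequality if $a'$ is not constant. Choosing $s$ to minimize $a$, and $\mathbf x_{\mathbf A}$ to attain the second term of (1), we get

$$\mu\ \le\ \min a+\max a'-\max_{\mathbf x_{\mathbf A}}\min_{\mathbf x_{\mathbf K\setminus\mathbf A}}g.$$

Hence $\operatorname{ov}_{\mathbf A}g\ge\operatorname{osc}a-\operatorname{osc}a'$, strictly if $a'$ is not constant. In the same way, the other pair in (C4) gives $\operatorname{ov}_{\mathbf A}g\ge\operatorname{osc}a'-\operatorname{osc}a$, strictly if $a$ is not constant.

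Adding these inequalities shows that $\operatorname{ov}_{\mathbf A}g>0$ unless $a$ and $a'$ are both constant. In that exceptional case $f$ depends only on $\mathbf x$. Since $E_P[e^f\mid\mathbf x]=1$, we then have $f=0$, and $g$ is constant.

Thus the $g_k$ form a solution, which by hypothesis is trivial. Constant functions have overlap zero, so the exceptional case holds for every $k$. All the $f_k$ vanish, and $Q=P$. □

### 3.3. A non-trivial solution ⇒ non-uniqueness

**Proposition 3.4.** Suppose the system has a non-trivial solution $(g_k)$. Then, for suitable finite state spaces, there are $P,Q\in\mathcal M^+(\mathcal G)$ that agree on $\mathcal S$ and whose conditionals of $(S_k,T_k)$ given the core differ whenever $g_k$ is not constant.

*Proof.* We first normalize the solution. Conditions (S1) and (S2), together with the requirement that the constant $g_k$ remain constant, define a rational linear subspace. Positivity of the other overlaps is an open condition. We may therefore take all values to be rational and, after scaling, even integers.

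Replace each constant $g_k$ by zero. From each other $g_k$ subtract an odd integer lying between the two terms of (1). Every non-constant $g_k$ is now integer valued, and

$$\text{for each }\mathbf x_{\mathbf A_k}\text{ it takes both a value}\ge1\text{ and a value}\le-1. \tag{3}$$

Give the core the uniform distribution $\pi$. We construct a kernel $P_k(\mathbf x_{\mathbf B_k}\mid\mathbf x)$ and a function $h_k$ for each block. If $g_k=0$, take the kernel to be uniform on binary variables, and put $h_k=1$.

Otherwise omit $k$ and let $L=\max|g|$. Let $s$ and $t$ range over $\{-L,\dots,L\}$, and put

$$h(\mathbf x,s,t)=2^{\,s+t-g(\mathbf x)}.$$

For fixed $\mathbf x$, this function takes values below, equal to, and above $1$. Let $\gamma_{\mathbf x}$ be uniform on the pairs $(s,t)$ with $h=1$. Let $\rho_{\mathbf x}$ be a strictly positive distribution on all pairs under which $h$ has mean $1$. For $0<\varepsilon<1$ define

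$$P_\varepsilon(\mathbf x,s,t)=\pi(\mathbf x)\bigl[(1-\varepsilon)\gamma_{\mathbf x}(s,t)+\varepsilon\rho_{\mathbf x}(s,t)\bigr].$$

This distribution is strictly positive, and under it

$$E[h\mid\mathbf x]=1. \tag{4}$$

Consider a cell obtained by fixing $(\mathbf x_{\mathbf A},s)$. By (3), it contains:

- a point with $g\le-1$ and $t=L$, at which $h\ge2$;
- a point with $g\ge1$ and $t=-L$, at which $h\le1/2$;
- a point at which $h=1$. Indeed, choose $\mathbf x$ with $s\,g(\mathbf x)\ge0$; then $t=g(\mathbf x)-s$ satisfies $|t|\le L$.

By the last item, the conditional mean of $h$ on the cell tends to $1$ as $\varepsilon\to0$. The same statements hold for the cells obtained by fixing $(\mathbf x_{\mathbf A},t)$.

Fix $\varepsilon$ so small that Lemma 2.3 applies to both partitions. Adjoin the resulting variables $Z$ and $Z'$, independently given $(\mathbf x,s,t)$. Then

$$E[h\mid\mathbf x_{\mathbf A},s,z]=z,\qquad E[h\mid\mathbf x_{\mathbf A},t,z']=z'. \tag{5}$$

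Finally adjoin $W$ by Lemma 2.4, with $\omega=(\mathbf x,t,z,z')$. This preserves (4) and (5), and gives a strictly positive kernel

$$P_k(\mathbf x_{\mathbf B_k}\mid\mathbf x)=\kappa(s\mid w)\,P'(t,z,z',w\mid\mathbf x).$$

Now set

$$P=\pi\prod_kP_k,\qquad Q=\pi\prod_kP_kh_k.$$

By (4), $Q$ is a probability distribution. Each $h_k$ is a product of functions of $s_k$, of $t_k$ and of $\mathbf x$, so both distributions belong to $\mathcal M^+(\mathcal G)$.

Also by (4), the ratio of their marginals on the core and any collection of blocks is the product of the corresponding $h_k$. We check agreement using Lemma 2.1. For (C0) the ratio is $1$. For (C1) and (C3) it is $h_k$, which involves only $(\mathbf x_{\mathbf D_k},s_k,t_k)$. For (C2) it is $\prod_{k\in R}h_k$, which does not depend on $\mathbf x$ by (S2). For (C4) it is given by (5), or equals $1$ if $g_k=0$.

Lastly, $Q(s_k,t_k\mid\mathbf x)=P(s_k,t_k\mid\mathbf x)h_k$, and $h_k$ is not identically $1$ when $g_k$ is non-constant. □

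### 3.4. The overlap system of a machine

Take finitely many unknown functions with prescribed scopes. For any non-zero integer linear combination $\ell$ of them and any $\mathbf A\subseteq\mathbf K$, an overlap system can impose the requirement

$$\ell\text{ is constant, or }\operatorname{ov}_{\mathbf A}\ell>0. \tag{6}$$

To see this, give each unknown a symbol with empty test set, for which (S3) is vacuous. Add auxiliary symbols with scope $\mathbf K$ and empty test set. Up to additive constants, a relation of size two defines the negative of a function, and two such relations define a copy. A relation of size three defines the negative of a sum. In finitely many steps we obtain a new symbol representing $\ell$, and we give it the test set $\mathbf A$. A solution of the resulting system is trivial exactly when all the original unknowns are constant.

One unknown is a function $b(u)$, which serves as a unit of length. Put $\beta=\operatorname{osc}b$. The other unknowns, called *predicates*, do not involve $u$. We use two kinds of requirement.

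- $\mathrm{Bound}(\ell,n)$, where $\ell$ is a combination of predicates and $n\ge1$, is (6) for $\ell+nb$ and $\mathbf A=\mathbf K\setminus\{U\}$. The overlap in question equals $n\beta-\operatorname{osc}\ell$.
- $\mathrm{Choose}(p,V)$, where $p$ is a predicate and $V\ne U$, is (6) for $p+b$ and $\mathbf A=\mathbf K\setminus\{V\}$. The overlap in question equals $\operatorname{ov}_{\mathbf K\setminus\{V\}}p-\beta$.

When $\beta>0$, neither $\ell+nb$ nor $p+b$ is constant. The two requirements then read

$$\operatorname{osc}\ell<n\beta,\qquad \operatorname{ov}_{\mathbf K\setminus\{V\}}p>\beta. \tag{7}$$

We describe $M$ by Horn rules, a standard device in undecidability proofs (see [4]). The predicates are:

- $o_j(c_j)$, $e_j(c_j,y)$ and $e'_j(y,c_j)$, for $j=1,2$;
- $r_q(c_1,c_2)$, for each state $q$;
- $r'_q(y,c_{3-j})$, for each state $q$ whose instruction concerns counter $j$.

Informally, $o_j$ marks zero, and an $e_j$-step followed by an $e'_j$-step adds one to counter $j$. The predicate $r_q$ marks the configurations reached in state $q$, and $r'_q$ marks half-completed steps. The rules are:

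| Source | Rules |
|---|---|
| start | $o_1\wedge o_2\to r_{q_0}$ |
| $q:\mathrm{inc}(j,q')$ | $r_q\wedge e_j\to r'_q$, and $r'_q\wedge e'_j\to r_{q'}$ |
| $q:\mathrm{dec}(j,q',q'')$ | $r_q\wedge e'_j\to r'_q$, and $r'_q\wedge e_j\to r_{q'}$, and $r_q\wedge o_j\to r_{q''}$ |

The system $\Sigma(M)$ imposes:

- **(R1)** $\mathrm{Bound}(p,2)$ for every predicate $p$;
- **(R2)** $\mathrm{Choose}(o_j,C_j)$, $\mathrm{Choose}(e_j,Y)$ and $\mathrm{Choose}(e'_j,C_j)$, for $j=1,2$;
- **(R3)** $\mathrm{Bound}(3p_1+3p_2-p_3,\,5)$ for every rule $p_1\wedge p_2\to p_3$.

Write $(q_i,n_{1,i},n_{2,i})$ for the configuration of $M$ after $i$ steps.

### 3.5. $M$ does not halt ⇒ only trivial solutions

**Lemma 3.5.** If $M$ does not halt, every solution of $\Sigma(M)$ is trivial.

*Proof.* If $\beta=0$, the overlaps in (R1) are not positive. Every predicate is then constant, and the solution is trivial. Suppose instead that $\beta>0$.

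Assign to each of $C_1,C_2,Y$ an ordered *pair* of values. Let $\mathbf x$ consist of the first entries and $\mathbf x^*$ of the second entries. For each predicate put

$$\hat p=p(\mathbf x)-p(\mathbf x^*)-\beta.$$

This quantity depends only on the pairs assigned to the scope of $p$.

By (1) and (7), $\mathrm{Choose}(p,V)$ implies that, whatever pairs the other variables carry, some pair for $V$ makes $\hat p>0$. Requirement (R3) gives

$$3(\hat p_1+\beta)+3(\hat p_2+\beta)-(\hat p_3+\beta)<5\beta.$$

Hence, for every rule and every assignment of pairs,

$$\hat p_3>3(\hat p_1+\hat p_2). \tag{8}$$

For each $j$, use (R2) to choose successively pairs $\xi_j^0,\eta_j^0,\xi_j^1,\eta_j^1,\dots$, not necessarily distinct, such that for all $n\ge0$,

$$\hat o_j(\xi_j^0)>0,\qquad \hat e_j(\xi_j^n,\eta_j^n)>0,\qquad \hat e'_j(\eta_j^n,\xi_j^{n+1})>0.$$

Let

$$v_i=\hat r_{q_i}\bigl(\xi_1^{n_{1,i}},\xi_2^{n_{2,i}}\bigr).$$

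The start rule and (8) give $v_0>0$.

We claim that $v_i>0$ implies $v_{i+1}>3v_i$. Suppose the current instruction concerns counter $j$, whose value is $n$, and keep the pair for the other counter fixed.

- For an increment, apply (8) to the first rule with $(C_j,Y)=(\xi_j^n,\eta_j^n)$, and to the second with $(\xi_j^{n+1},\eta_j^n)$.
- For a decrement with $n>0$, apply it to the first rule with $(\xi_j^n,\eta_j^{n-1})$, and to the second with $(\xi_j^{n-1},\eta_j^{n-1})$.
- For a decrement with $n=0$, apply it to the third rule with $C_j=\xi_j^0$.

In each application $\hat p_2>0$, which proves the claim. Thus $v_i\to\infty$. This is impossible, since the predicates take only finitely many values. □

### 3.6. $M$ halts ⇒ a non-trivial solution

**Lemma 3.6.** If $M$ halts, then $\Sigma(M)$ has a solution in which $b$ is not constant.

*Proof.* Suppose $M$ halts after $\tau$ steps, and let $N$ exceed every counter value in the run. Give $C_1,C_2,Y$ the states $n^+$ and $n^-$, for $0\le n\le N$. Let $u\in\{-1,1\}$ and $b(u)=u$, so that $\beta=2$.

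An *atom* is a predicate together with values of its arguments. Its *mirror* is obtained by reversing all the signs. We declare the following atoms *true*, and assign them ranks.

- Rank $0$, for $j=1,2$ and $0\le n\le N$:

$$o_j(0^+),\quad e_j(n^+,n^+),\quad e_j(n^-,N^+),\quad e'_j\bigl(n^+,\min(n+1,N)^+\bigr),\quad e'_j(n^-,N^+).$$

- Rank $2i+1$, for $0\le i\le\tau$: the atom $r_{q_i}(n_{1,i}^+,n_{2,i}^+)$.
- Rank $2i+2$, when the step from $i$ to $i+1$ changes counter $j$: the atom $r'_{q_i}(n^+,n_{3-j,i}^+)$, where $n=\min(n_{j,i},n_{j,i+1})$.

Each atom of positive rank determines the configuration from which it arises. A halting run never repeats a configuration, so the ranks are well defined. The last argument of a true atom has sign $+$, so the mirror of a true atom is never true.

These atoms have the following closure property:

> If both premises of a rule are true at $\mathbf x$, then its conclusion is true at $\mathbf x$ and has larger rank than either premise.

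This is immediate for the start rule and the zero-test rules. For the other rules, observe that the true atoms of $e_j$ and $e'_j$ having an argument $n^+$ with $n<N$ are all of the form $e_j(l^+,l^+)$ or $e'_j(l^+,(l+1)^+)$. Hence each such rule, applied to a true atom of the run, can produce only the next atom of the run. In particular, the first decrement rule cannot apply to a zero counter.

Choose $\delta>0$ with $\delta\,7^{2\tau+1}\le1/5$. Give a true atom of rank $a$ the value $1+\delta7^a$, and give its mirror the negative of that value. Give all other atoms the value $0$.

Every predicate is bounded in absolute value by $6/5$, so (R1) holds.

For (R2), fix all arguments of the predicate except the one being chosen. Some choice gives a true atom, and by symmetry some choice gives the mirror of a true atom. The overlap of the predicate is therefore at least $2(1+\delta)>\beta$.

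For (R3) it suffices to show that $\ell=3p_1+3p_2-p_3$ satisfies $|\ell|<5$ everywhere. Suppose both premises are true, with ranks $a_1$ and $a_2$. The conclusion then has a larger rank $a_3$, so

$$\ell=5+\delta\,(3\cdot7^{a_1}+3\cdot7^{a_2}-7^{a_3})\in(0,5).$$

If both premises are mirrors of true atoms, then $\ell\in(-5,0)$ by symmetry. In every other case one premise vanishes or the two have opposite signs. Then $|p_1+p_2|\le6/5$, and $|\ell|\le24/5$. □

*Proof of Theorem 3.1.* Take the graph and scheme of $\Sigma(M)$. Part (a) follows from Lemma 3.6 and Proposition 3.4. Part (b) follows from Lemma 3.5 and Proposition 3.3. □

### 3.7. Consequences

A problem is $\Pi^0_1$*-complete* if it is equivalent, under computable many-one reductions, to the problem of non-halting. We use Tarski's theorem [19] that real solvability of a finite system of polynomial equations and inequalities with rational coefficients is decidable.

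**Corollary 3.7.** Deciding whether a scheme is identifying for a graph is $\Pi^0_1$-complete. The same holds for deciding whether, for all finite state spaces and all $P\in\mathcal M^+(\mathcal G)$, the expected composite log-likelihood

$$Q\longmapsto\sum_{(\mathbf A\mid\mathbf B)\in\mathcal S}E_P\log Q(\mathbf X_{\mathbf A}\mid\mathbf X_{\mathbf B})$$

has $P$ as its only maximizer in $\mathcal M^+(\mathcal G)$.

*Proof.* Hardness is Theorem 3.1. For fixed state spaces, the existence of two distinct members of $\mathcal M^+(\mathcal G)$ that agree on $\mathcal S$ is decidable by Tarski's theorem. Searching through all sizes therefore enumerates the non-identifying schemes.

By non-negativity of the Kullback–Leibler divergence and its equality case, the maximizers of the displayed function are exactly the distributions that agree with $P$ on $\mathcal S$. The two problems thus coincide. □

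**Corollary 3.8.** The following problem is $\Pi^0_1$-complete. Given conditional independence statements $\sigma_1,\dots,\sigma_n$ and $\sigma$, decide whether every strictly positive distribution of finite variables that satisfies $\sigma_1,\dots,\sigma_n$ also satisfies $\sigma$.

*Proof.* Membership in $\Pi^0_1$ follows as above. For hardness we treat the choice of distribution as a further variable $\Theta$, as in Dawid's account of sufficiency [5]. Given $\mathcal G$ and $\mathcal S$, take the premises

$$X_V\perp\!\!\!\perp\mathbf X_{\mathbf V\setminus(\{V\}\cup\,\mathrm{ne}(V))}\mid\mathbf X_{\mathrm{ne}(V)},\Theta\qquad(V\in\mathbf V),$$

$$\Theta\perp\!\!\!\perp\mathbf X_{\mathbf A}\mid\mathbf X_{\mathbf B}\qquad\bigl((\mathbf A\mid\mathbf B)\in\mathcal S\bigr),$$

and the conclusion $\Theta\perp\!\!\!\perp\mathbf X_{\mathbf V}$.

For a strictly positive joint distribution, the premises say that the distributions $P(\cdot\mid\theta)$ belong to $\mathcal M^+(\mathcal G)$ and agree on $\mathcal S$. The conclusion says that they are equal. Hence the implication holds if $\mathcal S$ is identifying. Otherwise, let a fair binary $\Theta$ select between two distinct members of $\mathcal M^+(\mathcal G)$ that agree on $\mathcal S$. This gives a strictly positive counterexample. □

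Complete algorithms are known for identifying a causal effect from the joint distribution of the observed variables [15]. Tikka et al. [20] consider the more general problem in which the input is a list of marginal, conditional and experimental distributions, and give a search procedure for it. For strictly positive finite models, no algorithm can solve that problem in full.

**Corollary 3.9.** Given a directed acyclic graph, a scheme and a causal query, it is undecidable whether the conditionals in the scheme determine the query over all strictly positive Bayesian networks on that graph with finite state spaces.

*Proof.* In the graph of Theorem 3.1, order the core first and each block as $T_k,Z_k,Z'_k,W_k,S_k$. Direct every edge forwards. The strictly positive Bayesian networks on this graph give exactly the distributions in $\mathcal M^+(\mathcal G)$.

No edge enters the core from outside, so $P(s_k,t_k\mid\mathrm{do}(\mathbf x))=P(s_k,t_k\mid\mathbf x)$. Take this as the query, with $k$ the symbol for $b$. If $M$ does not halt, it is determined by Theorem 3.1(b). If $M$ halts, it is not determined, by Lemma 3.6 and Proposition 3.4. □

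## 4. SUMMARY AND DISCUSSION

The conditionals of a dependency network determine every strictly positive Markov distribution, but the lists of conditionals that share this property cannot be recognized by any algorithm. Because Theorem 3.1(b) allows every locally Markov competitor, the conclusion is the same for uniqueness within any family between $\mathcal M^+(\mathcal G)$ and $\mathcal M_L(\mathcal G)$. This includes the families $\mathcal M_F$, $\mathcal M_E$, $\mathcal M_G$ and $\mathcal M_C$ compared in [8].

A $\Pi^0_1$-complete set is not recursively enumerable. There is therefore no sound and complete effective calculus for identifying schemes, or for conditional independence under strict positivity, even if infinitely many rules are allowed. Nor is there a computable bound on the state spaces needed for a counterexample, since such a bound and Tarski's theorem would give a decision procedure.

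Our results concern all finite state spaces and all strictly positive distributions in the model. For prescribed state spaces the problem is decidable, and we have not determined its complexity. We also make no claim about identification of almost every distribution.

Three further cases remain open. The first is that of trees; our graphs have treewidth seven. The second is that of schemes with exactly one conditional per variable, that is, dependency networks with freely chosen regressors. The third is that in which both distributions may have zeros, where the strict inequalities of Proposition 3.3 are no longer available.
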